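# Range-Only Capture by a Dubins Pursuer: Critical Capture Radius and Minimax Capture Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant-speed Dubins pursuer must capture a slower, arbitrarily agile evader in the plane while measuring only the distance to it. Let $\gamma<1$ be the speed ratio and $R$ the minimum turning radius. We show that the critical capture radius for deterministic strategies lies within absolute constant factors of $R\gamma/(1-\gamma)$ for every $\gamma$, and equals $(2\gamma+O(\gamma^{3/2}))R$ as $\gamma\to0$. When the bearing is also measured, it is only of order $\gamma^2R$. The upper bounds come from a closed-form law with a continuous, feasible command, and the lower bounds hold against strategies with unlimited memory. Above the critical radius, the minimax capture time from a large range $\rho_0$ exceeds that of a straight tail chase by $\Theta(\log\rho_0)$. One strategy achieves this order for all evader speeds up to any prescribed ceiling whose critical radius is below the capture radius.

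## I. Introduction

Vehicles that locate a target by acoustic or radio ranging often know how far away it is but not in which direction it lies. If such a vehicle moves at constant speed with a bounded turn rate, it must infer the direction from how the range responds to its own turns. An adversarial target can corrupt this inference, because its motion also changes the range. This paper determines how much the missing bearing costs in capture radius and in capture time.

With full state information, the engagement is the homicidal chauffeur game (HCG) [1–3]. In units of the turning radius, its critical capture radius is Isaacs' value

$$\ell_I(\gamma)=\gamma\sin^{-1}\gamma+\sqrt{1-\gamma^2}-1,$$

which behaves like $\gamma^2/2$ for slow evaders and never exceeds $\pi/2-1$. Patra, Jha, and Hota [4] asked for a practical law that captures every evader with a continuous, feasible command and without knowledge of the evader's speed. They obtained one for normalized capture radii above $1+\pi\gamma/\sqrt{2(1-\gamma)}$, or equivalently for evaders below a speed ceiling fixed by the vehicle. Mahapatra et al. [5] showed numerically that an evader can profit from concealing its speed. All of these works use the bearing.

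Range-only laws have mostly been analyzed for targets that cannot maneuver freely. Circumnavigation and adaptive pursuit schemes [6, 7] address stationary or slowly drifting targets. Equiangular navigation and its successors [8–10] steer by comparing the range rate with a reference value. The result of [10] admits any slower target, but its conditions involve a bound on the target's acceleration.

The closest adversarial result is due to Bopardikar, Bullo, and Hespanha [11]. In a discrete-time game with alternating moves and no turning constraint, they proved range-only capture for speed ratios below $1/2$ and examined larger ratios by simulation. We know of no earlier guarantee for a range-only Dubins pursuer against every slower simple-motion evader, and of no necessary condition beyond that of Isaacs.

Our contributions, all for deterministic strategies, are the following.

1. A closed-form law with a continuous, feasible command is shown to achieve capture at every speed ratio $\gamma<1$, provided the normalized capture radius is at least $21\gamma/(1-\gamma)$. After initialization, it extracts one bit from each range sample.
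2. No range-only strategy improves on this radius by more than an absolute factor. For slow evaders, the critical radius is asymptotic to $2\gamma$, and the same law attains this constant. Consequently, every range-only Dubins pursuer has a speed ceiling strictly below its own speed.
3. Above the critical radius, the minimax capture time is $\rho_0/(1-\gamma)+\Theta(\log\rho_0)$. The upper bound requires only a ceiling on the evader's speed whose critical radius is below the capture radius.

Section II states the problem. Section III presents the law, Section IV proves the matching evasion results, and Section V treats the capture time. Section VI evaluates the bounds, and Section VII concludes.

## II. Problem Formulation

The pursuer has speed $v$, turn-rate limit $\omega_m$, and capture radius $r_c$. The evader's speed is at most $\mu_m<v$. We measure length in units of $R=v/\omega_m$ and time in units of $1/\omega_m$, and write

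$$\gamma=\mu_m/v,\qquad \delta=1-\gamma,\qquad \ell=r_c/R.$$

The positions $p,e\in\mathbb R^2$ and the pursuer's heading $\theta$ satisfy

$$\dot p=(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad |\omega|\le1,\qquad \|\dot e\|\le\gamma. \tag{1}$$

Let $\rho=\|e-p\|$ be the range, with $\rho_0=\rho(0)>\ell$. Let $\beta$ be the line-of-sight (LOS) angle and $\alpha=\beta-\theta$ the heading error. We write $|\alpha|\in[0,\pi]$ for its angular distance from zero. If $\mu_\parallel$ and $\mu_\perp$ are the components of $\dot e$ along and across the LOS, then, almost everywhere,

$$\dot\rho=\mu_\parallel-\cos\alpha,\qquad \rho\dot\beta=\mu_\perp+\sin\alpha,\qquad \dot\alpha=\dot\beta-\omega. \tag{2}$$

**Assumption 1 (Information Structure).** The pursuer knows its own parameters and pose. At each decision instant, starting at $t=0$, it receives the entire past of $\rho$. It then deterministically selects the next decision instant and a measurable command up to that instant. Decision instants do not accumulate in finite time. Such a procedure is called a *strategy*.

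This class allows unlimited memory. It contains every deterministic feedback on the range history that has a positive delay, however short.

**Assumption 2 (Admissible Evader).** A *$\gamma$-evader* is any $\gamma$-Lipschitz path $e$.

A guarantee against all such paths also holds against evaders that use feedback.

**Definition 1 (Critical Capture Radius).** The capture time is $t_c=\inf\{t:\rho(t)\le\ell\}$. The pair $(\gamma,\ell)$ is *capturable* if, for every $L$, some strategy captures all $\gamma$-evaders with $\rho_0\le L$ within a common finite time. The *critical capture radius* $\ell^\star(\gamma)$ is the infimum of the radii $\ell$ for which $(\gamma,\ell)$ is capturable.

The function $\ell^\star$ is nondecreasing, since enlarging $\gamma$ enlarges the set of evaders.

**Problem 1.** Determine how $\ell^\star(\gamma)$ depends on $\gamma$, find a continuous command law that matches this dependence, and determine how the minimax capture time grows with $\rho_0$.

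## III. Control Strategy for Finite-Time Capture

The proposed law moves straight while the range falls quickly enough and turns left otherwise. The comparison of the range rate with a threshold comes from [8–10], and the alternation of runs and turns resembles bacterial chemotaxis [12]. Our analysis depends on the fact that the vehicle never turns right, so the evader cannot use false readings to swing the heading back and forth.

Choose a threshold $\lambda>0$, a sampling period $h>0$, and a starting time $t_0\ge0$. Put $t_j=t_0+jh$. For $j\ge1$, let $\Lambda_j$ be the triangular pulse of height one supported on $[t_j,t_{j+2}]$. The law is

$$\omega(t)=\sum_{j\ge1}\sigma_j\Lambda_j(t),\qquad 
\sigma_j=\begin{cases}1,&\rho(t_j)-\rho(t_{j-1})>-\lambda h,\\0,&\text{otherwise.}\end{cases} \tag{3}$$

It satisfies Assumption 1, and its command is continuous with values in $[0,1]$.

**Lemma 1 (Effect of sampling).** Let $\varepsilon=3h(1+2/\ell)$ and suppose that $\lambda+\gamma+\varepsilon<1$. Define $0<a<b<\pi$ by

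$$\cos a=\lambda+\gamma+\varepsilon,\qquad \cos b=\lambda-\gamma-\varepsilon.$$

Under (3), the following hold against every $\gamma$-evader until capture.

(a) If $|\alpha(t)|\le a$, then $\omega(t)=0$. If $|\alpha(t)|>b$ and $t\ge t_2$, then $\omega(t)=1$.

(b) Let $\mathcal O=\{t:|\alpha(t)|>a\}$. For $T\ge t_0$,

$$\int_{[t_0,T]\cap\mathcal O}(\dot\rho+\lambda)\,dt\le\int_{t_0}^T\omega\,(\cos a-\cos\alpha)\,dt+6h. \tag{4}$$

*Proof.* Before capture, $|\dot\alpha|\le1+2/\ell$. Hence (2) gives

$$\cos b-\cos\alpha(t)\le\dot\rho(t')+\lambda\le\cos a-\cos\alpha(t) \tag{5}$$

for almost every $t'$ with $|t-t'|\le3h$. This applies whenever $\Lambda_j(t)>0$ and $t'\in[t_{j-1},t_j]$. Since $\sum_j\Lambda_j=1$ for $t\ge t_2$, part (a) follows. The same inequality shows that $\sigma_j\Lambda_j(\cos a-\cos\alpha)\ge0$.

For (b), consider a sampling interval $J=[t_{j-1},t_j]$ with $t_{j+2}\le T$. If $J\not\subset\mathcal O$, then (5) gives $\dot\rho+\lambda\le0$ throughout $J$. If $J\subset\mathcal O$ and $\sigma_j=0$, then $\int_J(\dot\rho+\lambda)\le0$. If $J\subset\mathcal O$ and $\sigma_j=1$, then (5) and $\int\Lambda_j=h$ give

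$$\int_J(\dot\rho+\lambda)\,dt\le\int\Lambda_j(\cos a-\cos\alpha)\,dt.$$

In each case, $J$ contributes at most $\int\sigma_j\Lambda_j(\cos a-\cos\alpha)$ to the left side of (4). The part of $[t_0,T]$ not covered by these intervals has length at most $3h$, and there $\dot\rho+\lambda\le2$. Summing proves (4). ∎

**Theorem 1 (Range-only capture).** Let $\varepsilon=3h(1+2/\ell)$.

(a) Let $\gamma\in(0,1)$ and $\ell>2\pi/\delta$. Choose $h$ so that $\nu:=\frac34(\delta-2\pi/\ell)-\varepsilon>0$. Then (3), with $t_0=0$ and $\lambda=\frac34\delta-\varepsilon$, captures every $\gamma$-evader, and

$$t_c\le(\rho_0-\ell+2\pi+6h)/\nu.$$

(b) Let $0<\gamma\le3/10$ and

$$\ell>\ell_+(\gamma):=\gamma\left[2+\sin^{-1}\gamma+\cos^{-1}\!\left(\sqrt{1-\gamma^2}-2\gamma\right)\right]. \tag{6}$$

Let $h$ be sufficiently small, depending only on $\gamma$ and $\ell$. Then (3), with $t_0=(\rho_0+25)/\delta$ and $\lambda=\sqrt{1-\gamma^2}-\gamma-2\varepsilon$, captures every $\gamma$-evader within a time bounded by an affine function of $\rho_0$.

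*Proof. (a)* Here $\cos a=1-\delta/4$, so $a^2\ge\delta/2$. Put

$$M=\int_a^{2\pi-a}(\cos a-\cos x)\,dx=2(\pi-a)\cos a+2\sin a\le2\pi.$$

Define a $2\pi$-periodic Lipschitz function $f$ by $f(a)=0$ and

$$f'(x)=\cos a-\cos x\ \text{ on }(a,2\pi-a),\qquad f'(x)=-\frac M{2a}\ \text{ on }(-a,a).$$

Then $0\le f\le2\pi$. We show that $\rho+f(\alpha)$ decreases on average. The corners of $f$ cause no difficulty, because $\dot\alpha=0$ almost everywhere on $\{|\alpha|=a\}$.

On $\mathcal O$ we have $0\le f'(\alpha)\le1-\cos\alpha$ and $\rho\dot\beta\le1+\sin\alpha$. Since $(1-\cos\alpha)(1+\sin\alpha)\le(1+1/\sqrt2)^2<\pi$,

$$\frac{d}{dt}f(\alpha)\le\frac\pi\ell-\omega(\cos a-\cos\alpha)\qquad\text{on }\mathcal O. \tag{7}$$

Off $\mathcal O$ we have $\omega=0$. Set $\kappa=M/(2a\rho)\le\pi/(a\ell)$. By (2) and $\cos\alpha\ge\lambda+\gamma$,

$$\begin{aligned}\dot\rho+\lambda+\frac d{dt}f(\alpha)&=\mu_\parallel-\kappa\mu_\perp+\lambda-\cos\alpha-\kappa\sin\alpha\\
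&\le\gamma\left(\sqrt{1+\kappa^2}-1\right)+\kappa a\le\frac{\pi^2}{\delta\ell^2}+\frac\pi\ell\le\frac{3\pi}{2\ell}.\end{aligned} \tag{8}$$

Integrate (7) and (8) over their respective sets and add (4). The terms containing $\omega$ cancel, leaving

$$\rho(T)\le\rho_0+2\pi+6h-\left(\lambda-\frac{3\pi}{2\ell}\right)T.$$

The coefficient in parentheses equals $\nu$, which proves (a).

*(b)* Now $\cos a=\sqrt{1-\gamma^2}-\varepsilon$ and $\cos b=\sqrt{1-\gamma^2}-2\gamma-3\varepsilon$. In particular, $\sin a>\gamma$. Define

$$\Gamma(\psi)=\int_{\cos^{-1}\gamma}^{\psi}(\gamma-\cos x)\,dx.$$

This function is nonnegative on $[0,\pi]$, and $\Gamma(b+\pi/2)=\gamma(2+\sin^{-1}\gamma+b)+3\varepsilon$. By (6) and $\gamma\le3/10$, every sufficiently small $h\le1$ gives

$$\Gamma(b+\pi/2)<\ell,\qquad \nu':=0.9\cos b-\gamma>0,\qquad \varepsilon<\cos b.$$

All statements below concern times before capture.

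*Acquisition.* Until $t_0$ the pursuer moves straight, so $\rho\cos\alpha$ decreases at rate at least $\delta$ and is at most $-25$ at $t_0$. Thus $\cos\alpha(t_2)\le\varepsilon<\cos b$, and we may follow a continuous lift of $\alpha$ with $\alpha(t_2)\in(b,2\pi-b)$. Since $|\dot\rho|\le1.3$, the range exceeds $4$ on $[t_0,t_2+4\pi]$. Lemma 1(a) then gives $\dot\alpha\le-1/2$ from $t_2$ until $\alpha$ reaches $b$, at some time $t_*\le t_2+4\pi$.

After $t_*$, the heading error cannot fall below $a$. Indeed, for $\alpha\in(\sin^{-1}\gamma,a]$ we have $\omega=0$ and $\rho\dot\alpha\ge\sin\alpha-\gamma>0$.

*Excursions above $b$.* Suppose that $\alpha(t')=b$ and that $\alpha>b$ on $(t',t'')$. As in Isaacs' barrier construction [1], we project onto a fixed direction. Let $\mathbf n$ be the unit vector at angle $\beta(t')+\pi/2$, and let $\psi(t)=b+\pi/2-(t-t')$. While $b<\alpha<\psi$, the pursuer turns at full rate, so $\psi$ is the angle from its heading to $\mathbf n$. Therefore

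$$\frac d{dt}\big[(e-p)\cdot\mathbf n+\Gamma(\psi)\big]\le(\gamma-\cos\psi)-(\gamma-\cos\psi)=0.$$

The bracket starts at $\Gamma(b+\pi/2)$. If $\alpha$ reached $\psi$, we would have $\rho=(e-p)\cdot\mathbf n\le\Gamma(b+\pi/2)<\ell$, which is impossible before capture. Hence $\alpha<\psi$ and $\omega=1$ throughout the excursion, and its duration $T=t''-t'$ is at most $\pi/2$.

*Progress.* If $\alpha(t'')=b$, the heading and the LOS have both rotated by $T$. Projecting $e-p$ onto the bisector of the initial and final LOS directions gives

$$\big(\rho(t'')-\rho(t')\big)\cos\frac T2\le\gamma T-2\cos b\,\sin\frac T2\le-\nu'T,$$

because $2\sin(T/2)\ge0.9T$ on $[0,\pi/2]$. Thus each completed excursion lowers the range by at least $\nu'T$. Outside the excursions, $a\le\alpha\le b$ and $\dot\rho\le\gamma-\cos b\le-\nu'$. It follows that

$$t_c\le t_*+\rho(t_*)/\nu'+\pi/2.$$

Since $\rho(t_*)\le\rho_0+2t_*$, this is bounded by an affine function of $\rho_0$. ∎

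## IV. Evasion and the Critical Capture Radius

To prove lower bounds, we maintain several evaders that produce the same measurements and postpone the choice among them. Tracking all states consistent with the data is the viewpoint of set-membership estimation [13].

**Definition 2 (Explanations and Rules).** Given a pursuer path $p$ and a function $\rho$ on $[0,T]$, a *$\gamma$-explanation* is a $\gamma$-Lipschitz path $e$ with $\|e-p\|=\rho$ on $[0,T]$. A *$\gamma$-rule* assigns to each command $\omega$ a range function $\rho$, defined until it first reaches $\ell$. We require that $\rho|_{[0,T]}$ depend only on $\omega|_{[0,T]}$ and have a $\gamma$-explanation, for every $T$ in its domain.

**Lemma 2 (Realization of a rule).** For every $\gamma$-rule and every strategy, there is a $\gamma$-evader whose range is the one that the rule assigns to the resulting command. If the explanations can all be chosen to start at a given point, so can this evader.

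*Proof.* Supply the strategy with the range produced by the rule. Causality determines the command and the range on each decision interval in turn. Choose explanations on increasing intervals that exhaust this play. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a single explanation of the whole play. Against this path, the strategy receives the same data and makes the same decisions. ∎

For fast evaders we use an entire arc of candidate bearings. Fix $0<w_1<B\le\pi/2$ with $\sin(B/2)\le\gamma$. Let $I=[\beta_-,\beta_+]$ be an arc of width $w$, initially equal to $w_1$. Let $\phi\in[0,\pi]$ be the angle between the heading and the midpoint of $I$, and put

$$g=\max\{\phi-w/2,\,0\},\qquad \chi=\min\{w,\ \phi+w/2\}.$$

Thus $g$ is the angular gap between the heading and $I$. The quantity $\chi$ is the length of the longest piece of $I$ left after removing the heading direction. The *arc rule* evolves by

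$$\dot\rho=\gamma-\cos g,\qquad \dot\beta_\pm=\frac{\sin(\beta_\pm-\theta)}\rho. \tag{9}$$

Whenever $\chi$ reaches $B$, a *cut* replaces $I$ by its end subarc of width $w_1$ farthest from the heading. Ties are resolved to the left.

**Lemma 3 (Arc rule).** The arc rule is a $\gamma$-rule, and $w\le2B$. Each cut increases $g$ by $B-w_1$. Between cuts,

$$\dot g\ge-1,\qquad \rho\dot w=\int_I\cos(\beta-\theta)\,d\beta=2\cos\phi\,\sin\frac w2. \tag{10}$$

*Proof.* The right sides of (9) are locally Lipschitz, and $w\le2\chi\le2B$. The formula for $\dot w$ follows from (9). Each endpoint drifts away from the heading, which turns at rate at most one, so $\dot g\ge-1$. Cuts do not accumulate, because $w$ must grow from $w_1$ to at least $B$ between them and $|\dot w|\le w/\ell$.

If a cut occurs with $g>0$, then $w$ has just risen to $B$. By (10), $\phi\le\pi/2$, so $g+B<\pi$. The latter inequality also holds if $g=0$. In both cases the retained bearings have heading errors of magnitude between $g+B-w_1$ and $g+B$. This proves the claim about cuts.

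To find an explanation on $[0,T]$, take any bearing in $I(T)$ and integrate $\dot\beta=\sin(\beta-\theta)/\rho$ backward. The flow preserves cyclic order and cuts only shrink the arc, so $\beta(t)\in I(t)$ throughout. By (2), the path $e=p+\rho(\cos\beta,\sin\beta)$ has

$$\mu_\perp=0,\qquad \mu_\parallel=\gamma-(\cos g-\cos\alpha).$$

Since $g\le|\alpha|\le g+B$, we have $0\le\cos g-\cos\alpha\le2\sin(B/2)\le2\gamma$. Hence $\|\dot e\|\le\gamma$. ∎

We write $F(x)=x-\sin x$. By (9), a pursuer that closes a gap $x$ at full turn rate loses $F(x)$ in range relative to a tail chase. The evader can impose this loss repeatedly, because the arc widens again after every cut.

**Theorem 2 (Evasion of every range-only strategy).** Fix the evader's initial position and any strategy, which may depend on this position and on $\gamma$.

(a) If $\gamma\in(0,1)$, $\rho_0\ge1+\pi$, and

$$\ell<\ell_-(\gamma):=\frac{2\gamma(1-\gamma)}{1+4\gamma},$$

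then some $\gamma$-evader starting there is never captured.

(b) The same conclusion holds if $\gamma\ge39/40$, $\rho_0\ge1/\delta$, and $\ell<1/(30\delta)$.

*Proof.* By Lemma 2, it suffices to construct a rule that keeps the range at or above the stated bound.

*(a)* Put $r=\ell_-(\gamma)$, $q=2r-r^2$, and $K=\gamma/r$. Then $r\le1/2$, $K>1/2$, and

$$2K-1-2\gamma K=4\gamma\ge2r>q. \tag{11}$$

For a fixed point $m$, let $d=\|m-p\|$, and let $(\xi,\eta)=d(\cos\alpha,\sin\alpha)$ be its forward and lateral coordinates. In this part, $\alpha$ is the heading error of $m$. Define $Q=2|\eta|-d^2$, which is positive exactly inside the two minimum-turn circles. Then

$$\dot\xi=\omega\eta-1,\qquad \dot\eta=-\omega\xi,\qquad d\,\dot d=-\xi,\qquad \dot Q=2\xi(1-\omega\operatorname{sgn}\eta). \tag{12}$$

The rule alternates between splitting and resting phases. It begins with a splitting phase at $m=e(0)$.

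*Splitting phase.* This phase starts with the evader at a point $m$ satisfying

$$d\ge1,\qquad Q\le q,\qquad\text{and either }\xi\le0\text{ or }d\ge1+\pi. \tag{13}$$

It ends when $Kd^2-|\eta|$ first vanishes. By (11), this quantity starts at no less than $K-(1+q)/2>0$. It can vanish only when $d<2$, and by (12) it has a bounded derivative when $d$ is bounded. The durations of splitting phases therefore have a positive lower bound.

Let $T$ be the time elapsed in the phase, and let $\mathbf n^\perp$ be the unit normal to the LOS of $m$. Consider the two candidates

$$e_\pm=m\pm H\mathbf n^\perp,\qquad H=r\sin\big(\min\{KT,\pi/2\}\big).$$

Both have range $\rho=\sqrt{d^2+H^2}$, which the rule reports. The LOS of $m$ rotates at rate $|\eta|/d^2<K$, so $\|\dot e_\pm\|^2\le\dot H^2+K^2H^2=\gamma^2$. If the phase ends with $d=0$, this rate bound lets us extend $\mathbf n^\perp$ and $\alpha$ continuously to the final instant.

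We claim that the candidates separate before the pursuer can approach, in the sense that

$$r-H\le rd^2. \tag{14}$$

This is immediate when $T\ge\pi$ or $d\ge1$, which covers a start with $d\ge1+\pi$. Suppose instead that the phase starts with $\xi\le0$ and $d=d_0\ge1$. Let $(X,Y)$ be the pursuer's displacement in its initial frame. For $T\le\pi$, the turn constraint gives $X\ge\sin T$.

If $T\le\pi/2$, then also $|Y|\le1-\cos T$, so

$$d^2\ge X^2+(d_0-|Y|)^2\ge1.$$

If $\pi/2\le T\le\pi$, then $d\ge X\ge\sin T$, so

$$1-H/r\le1-\sin(T/2)\le\cos^2(T/2)\le\sin^2T\le d^2.$$

This proves (14). It follows that $r^2-H^2\le2r^2d^2\le d^2$, and hence $\rho\ge r$ during the phase.

When the phase ends, keep the candidate whose lateral coordinate has the larger magnitude, namely $|\eta|+H|\cos\alpha|$. At this instant $|\sin\alpha|=Kd$, so $|\cos\alpha|\ge1-K^2d^2$. By (11), (14), and $HK\le\gamma$, the value of $Q$ at this candidate is at least

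$$(2K-1)d^2+2H(1-K^2d^2)-H^2\ \ge\ q+(2K-1-2\gamma K-2r)d^2\ \ge\ q.$$

*Resting phase.* The retained candidate stops and becomes the new point $m$. It rests until the first instant at which $\xi\le0$, $d\ge1$, and $Q\le q$. Then (13) holds, and the next splitting phase begins.

It remains to check that $d\ge r$ at every time $t$ of a resting phase. If $Q(t)\ge q$, this follows from $Q\le2d-d^2$. Otherwise, let $t'<t$ be the last instant with $Q=q$. On $(t',t)$ the phase has not ended, so $\xi\le0$ forces $d<1$ and therefore $\dot\xi<0$. Thus $\xi$, once negative, stays negative there. By (12), $Q$ cannot decrease while $\xi\ge0$, so $\xi$ is negative at times arbitrarily close to $t'$. Hence $\xi<0$ on $(t',t)$, and $d(t)\ge d(t')\ge r$.

*(b)* Take $B=\pi/2$ and $w_1=\pi/32$. We first spread the initial point into an arc. For $t\le\rho_0/2$ and $\zeta\in[-1,1]$, rotate the point $e(0)$ about $p(t)$ through the angle $\zeta w_1t/\rho_0$. The resulting paths have a common range in $[\rho_0/2,3\rho_0/2]$. Their speeds are at most $w_1/2+3w_1/2<\gamma$. At $t=\rho_0/2$ they fill an arc of width $w_1$, and we apply the arc rule from then on.

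Put $u=1-\cos g$, so that $\dot\rho=u-\delta$. The arc consists of at most two pieces, each of length at most $\pi/2$. On each piece the heading error is $\pm(g+x)$, with $x$ starting from zero. We have

$$1-\cos(g+x)\le2\left(\sin\frac g2+\sin\frac x2\right)^2\le4u+\frac43(1-\cos x).$$

The mean of $1-\cos x$ over such a piece is at most $1-2/\pi<3/8$. Hence (10) gives $\rho\dot w/w\ge\frac12-4u$.

Define $Z=\rho\,(w/w_1)^{2\delta}$. Between cuts, since $\delta\le1/40$,

$$\dot Z\ge(1-8\delta)\,u\,(w/w_1)^{2\delta}\ge0.8\,u\,(w/w_1)^{2\delta}\ge0. \tag{15}$$

At the start of the arc rule and just after each cut, $Z=\rho$. At all times, $w\le32w_1$ gives

$$\rho\ge32^{-2\delta}Z\ge(1-7\delta)Z\ge0.825\,Z. \tag{16}$$

Let $\rho_*=1/(24\delta)$. The arc rule starts with range at least $1/(2\delta)$, so $\rho\ge\rho_*$ up to and including the first cut.

Suppose that $\rho\ge\rho_*$ at some cut. By (15) and (16), $\rho>1/(30\delta)\ge4/3$ until the next cut, and so $|\dot w|\le\frac34w$. Put $g_0=B-w_1=15\pi/32<3/2$. During the first $g_0$ time units, $|\log(w/w_1)|\le9/8$. Thus no cut occurs in this period, and $(w/w_1)^{2\delta}\ge0.94$. After elapsed time $T\le g_0$, Lemma 3 gives $g\ge g_0-T$. By (15), $Z$ therefore increases by at least

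$$0.8\cdot0.94\cdot F(g_0)>0.358.$$

At the next cut, if there is one,

$$\rho\ge(1-7\delta)(\rho_*+0.358)\ge\rho_*-\tfrac7{24}+0.825\cdot0.358>\rho_*.$$

By induction, $\rho>1/(30\delta)$ at all times. ∎

Combining the two preceding theorems gives the main result.

**Theorem 3 (Critical capture radius).** Under Assumptions 1 and 2, there are absolute constants $c_1,c_2>0$ such that

$$c_1\frac\gamma{1-\gamma}\le\ell^\star(\gamma)\le c_2\frac\gamma{1-\gamma}\qquad\text{for all }\gamma\in(0,1).$$

One may take $c_1=1/210$ and $c_2=21$. Moreover,

$$\ell^\star(\gamma)=2\gamma+O(\gamma^{3/2})\qquad\text{as }\gamma\to0.$$

*Proof.* For $\gamma\le3/10$, Theorems 1(b) and 2(a) give

$$0.4\,\gamma/\delta\le\ell_-(\gamma)\le\ell^\star(\gamma)\le\ell_+(\gamma)<4\gamma.$$

The asymptotic formula follows from $\ell_-=2\gamma+O(\gamma^2)$ and $\ell_+=2\gamma+O(\gamma^{3/2})$.

For $\gamma\ge3/10$, Theorem 1(a) gives $\ell^\star\le2\pi/\delta<21\gamma/\delta$. On $[3/10,39/40]$, monotonicity gives $\ell^\star\ge\ell_-(3/10)>0.19$, while $\gamma/(210\delta)\le39/210<0.19$. Theorem 2(b) covers $\gamma\ge39/40$. ∎

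**Remark 1.** Theorem 3 gives a speed ceiling in the sense of [4]. Tune (3) according to Theorem 1 for the ratio $\ell/(\ell+21)$, which depends on the vehicle alone. The law then captures every evader at or below that ratio. Conversely, no strategy guarantees capture above the ratio $210\ell/(1+210\ell)<1$. With the bearing available, Isaacs' condition imposes no ceiling once $\ell\ge\pi/2-1$.

## V. Capture Time Against an Evader of Unknown Speed

For the approach from long range, we steer toward the nearest bearing that can still explain the measurements. Let $\hat\gamma(t)$ be the least speed for which the data on $[0,t]$ have an explanation. The minimum exists by compactness. It is nondecreasing in $t$ and never exceeds the evader's true speed bound. This estimate is a range-only analogue of the one in [5]. Repeated revision of a speed guess is also used in linear search [14].

A *stage* starts at a time $s\ge1$, with range $P=\rho(s)\ge64$ and a guess $\gamma'\in[\hat\gamma(s),1]$. Let $\mathcal G(t)$ be the compact set of final bearings of $\gamma'$-explanations on $[0,t]$. In this section, $t_0=s,t_1,\dots$ denote the decision instants of the stage.

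At $t_k$, the pursuer selects a bearing $\beta_k\in\mathcal G(t_k)$ nearest to its heading, at angular distance $g_k$. It turns to $\beta_k$ with a triangular command pulse of duration

$$\tau_k=t_{k+1}-t_k=2g_k+P^{-1/2}<8.$$

The pulse has height $2g_k/\tau_k<1$, so the command is continuous and feasible. The stage ends at the first $t_n$, $n\ge1$, at which $\mathcal G(t_n)$ is empty or $t_n-s\ge\min\{s,P/8\}$.

**Lemma 4 (Bounded loss in a stage).** There is an absolute constant $C_0\ge1$ such that every stage satisfies

$$\rho(t_n)-\rho(s)\le(\gamma'-1)(t_n-s)+C_0.$$

*Proof.* The stage lasts at most $P/8+8\le P/4$, so $\rho\ge P/2$ throughout. By (2), the bearing of every explanation changes at rate at most $4/P$.

For $k\le n-2$, take an explanation on $[0,t_{k+1}]$ that ends at $\beta_{k+1}$. On $[t_k,t_{k+1}]$, its heading error has magnitude at most $g_{k+1}+g_k+4\tau_k/P\le\tau_k+\tau_{k+1}$. It has the observed range, so (2) gives

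$$\dot\rho\le\gamma'-1+\tfrac12(\tau_k+\tau_{k+1})^2.$$

The last term integrates to at most $2(\tau_k^3+\tau_{k+1}^3)$. In the final step we use $\dot\rho\le2$, which contributes an excess of at most $24$. It therefore suffices to bound $\sum_{k<n}\tau_k^3$.

Let $j<k<n$. The heading $\theta(t_k)=\beta_{k-1}$ is the final bearing of an explanation on $[0,t_{k-1}]$. Restricting this explanation to $[0,t_j]$ yields a point of $\mathcal G(t_j)$. Hence

$$g_j\le\operatorname{dist}\big(\theta(t_j),\theta(t_k)\big)+4(t_k-t_j)/P.$$

For $0<x\le\pi$, consider the points $\big(\theta(t_k),4(t_k-s)/P\big)$ with $g_k>x$. They lie in the cylinder $\mathbb S^1\times[0,1]$ and are pairwise more than $x$ apart in the sum metric. By comparing areas, there are at most $A/x^2$ of them, where $A$ is an absolute constant. Thus

$$\sum_{k<n}g_k^3=\int_0^\pi3x^2\,\#\{k<n:g_k>x\}\,dx\le3\pi A.$$

Also, $nP^{-1/2}\le P/4$. Therefore $\sum\tau_k^3\le32\sum g_k^3+4nP^{-3/2}\le96\pi A+1$. ∎

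**Theorem 4 (Minimax capture time).** Let Assumptions 1 and 2 hold.

(a) Fix $\bar\gamma\in(0,1)$ and $\ell>\ell^\star(\bar\gamma)$. There are a strategy and a constant $C$, both depending only on $\bar\gamma$ and $\ell$, such that for every $\gamma\le\bar\gamma$ and every $\gamma$-evader,

$$t_c\le\frac{\rho_0}{1-\gamma}+C\log(\rho_0+2).$$

The command can be taken continuous if $(\bar\gamma,\ell)$ satisfies either hypothesis of Theorem 1.

(b) For every $\gamma\in(0,1)$, every $\rho_0>\ell>0$, and every strategy, some $\gamma$-evader with initial range $\rho_0$ achieves

$$(1-\gamma)\,t_c\ge\rho_0-\ell-\pi+F(\gamma/2)\left(\log_5\frac{\rho_0}\ell-1\right).$$

*Proof. (a)* Put $\bar\delta=1-\bar\gamma$ and $L=304C_0/\bar\delta$. The pursuer moves straight until $s_1=1$ and then runs consecutive stages $[s_i,s_{i+1}]$. With $\hat\gamma_i=\hat\gamma(s_i)$, stage $i$ uses the guess

$$\gamma_i'=\min\{1,\ \hat\gamma_i+2C_0/s_i\}.$$

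As soon as $\rho(s_i)<L$, it switches to a strategy that captures all $\bar\gamma$-evaders from that range in bounded time. Such a strategy exists by Definition 1, and it can be (3) when Theorem 1 applies. It remains to bound the switching time.

Suppose that $N\ge1$ stages have been completed. Write $S=s_{N+1}$ and $\Delta_i=s_{i+1}-s_i$, and note that $\Delta_i\le s_i+8\le9s_i$. Lemma 4 gives

$$\rho(s_{i+1})-\rho(s_i)\le-\delta\Delta_i-(\gamma-\hat\gamma_i)\Delta_i+\frac{2C_0\Delta_i}{s_i}+C_0. \tag{17}$$

Let $N_1$ count the stages that end with $\mathcal G$ empty. Among the others, let $N_2$ count those with $\Delta_i\ge s_i$, so that $N_2\le\log_2S$. The remaining $N_3$ stages have $\Delta_i\ge\rho(s_i)/8$.

The right side of (17) is at most $-\bar\delta\Delta_i+19C_0$. Since $\rho(s_i)\ge L$,

$$\log\frac{\rho(s_{i+1})}{\rho(s_i)}\le-\frac{\bar\delta\Delta_i}{\rho(s_i)}+\frac{\bar\delta}{16}.$$

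Summing, and using $\rho(S)\ge L/2\ge1$ and $\rho(1)\le\rho_0+2$, we obtain

$$N_3\le N_1+N_2+(16/\bar\delta)\log(\rho_0+2). \tag{18}$$

We next show that the stages counted by $N_1$ are paid for by earlier progress. Each of them has $\hat\gamma_{j+1}>\gamma_j'$, and hence $\hat\gamma_{j+1}-\hat\gamma_j>2C_0/s_j$. Since $\gamma\ge\hat\gamma_{N+1}$, summation by parts gives

$$\sum_{i=1}^N(\gamma-\hat\gamma_i)\Delta_i\ge\sum_{j=1}^N(\hat\gamma_{j+1}-\hat\gamma_j)(s_{j+1}-1)\ge2C_0N_1-1. \tag{19}$$

Finally, $\sum\Delta_i/s_i\le10\sum\Delta_i/s_{i+1}\le10\log S$. Sum (17) and substitute (18) and (19). The terms in $N_1$ cancel, and

$$\delta S\le\rho_0+4+23C_0\log S+(16C_0/\bar\delta)\log(\rho_0+2).$$

Because $\delta\ge\bar\delta$, this first gives $S=O(\rho_0+2)$ and then $S\le\rho_0/\delta+O(\log(\rho_0+2))$. The implied constants depend only on $\bar\gamma$. On bounded time intervals the step durations are bounded below, so only finitely many stages occur. This proves (a).

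*(b)* Apply Lemma 2 to the arc rule with $B=\gamma$ and $w_1=\gamma/2$, started at range $\rho_0$. Assume that $t_c$ is finite, and let $N$ be the number of cuts.

Between cuts, (9), (10), and $|\phi-g|\le w/2\le\gamma$ give

$$\frac d{dt}\log\left(\rho\tan\frac w4\right)=\frac{\gamma-\cos g+\cos\phi}\rho\ge0.$$

Each interval without cuts starts with $w=\gamma/2$ and has $w\le2\gamma$. During it, the range falls by a factor of at most $\tan(\gamma/2)/\tan(\gamma/8)<5$. Hence $N\ge\log_5(\rho_0/\ell)-1$.

The quantity $\rho+\delta t+F(g)$ is nondecreasing between cuts, by (9) and $\dot g\ge-1$. At a cut it increases by $F(g+\gamma/2)-F(g)\ge F(\gamma/2)$, since $F$ is convex on $[0,\pi]$ with $F(0)=0$. As $0\le F\le\pi$, we conclude that

$$\ell+\delta t_c+\pi\ge\rho_0+NF(\gamma/2).$$

This proves (b). ∎

## VI. Numerical Results

The table evaluates the closed-form bounds in units of the turning radius. It involves no simulation, and the bounds on $\ell^\star$ are rounded outward.

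| $\gamma$ | HCG threshold $\ell_I$ (bearing known) | Radius required in [4] (bearing known) | Lower bound on $\ell^\star$ | Upper bound on $\ell^\star$ |
|---|---|---|---|---|
| 0.01 | 0.00005 | 1.02 | 0.0190 | 0.0222 |
| 0.1 | 0.0050 | 1.23 | 0.128 | 0.276 |
| 0.3 | 0.045 | 1.80 | 0.190 | 1.055 |
| 0.99 | 0.556 | 23.0 | 3.33 | 629 |

At $\gamma=0.01$, losing the bearing multiplies the critical radius by about $400$. Even so, for every $\gamma\le3/10$, the range-only law (3) is certified for a smaller capture radius than the law of [4].

## VII. Conclusion

For a deterministic Dubins pursuer that measures only range, the critical capture radius is of order $\gamma/(1-\gamma)$ turning radii at every speed ratio, and it is asymptotic to $2\gamma$ for slow evaders. A continuous one-sided turning law attains both statements. Above the critical radius, the missing bearing delays capture by a time logarithmic in the initial range. This order persists when the evader's speed is known only to lie below a ceiling whose critical radius is smaller than the capture radius.

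We have not determined the exact function $\ell^\star$, and the constants in Theorem 3 have not been optimized. The asymptotic constant as $\gamma\to1$ and the coefficient of the logarithm in Theorem 4 remain open. Randomized strategies and noisy measurements are not covered by the present analysis.
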